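# Population Recovery from Logarithmically Many Attributes per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers learning a distribution supported on $k$ unknown binary strings when only a few attributes of each example may be read. At least $\lfloor\log_2k\rfloor+1$ attributes are necessary. With logarithmically many, the partial identification method of Wigderson and Yehudayoff has complexity $k^{O(\log k)}$. Later advances in noisy population recovery avoid this cost, but they do so by reading many more attributes. We reduce the complexity to $k^{O(\log\log k)}$ while reading the minimum possible number of attributes, with no assumption on the mixture weights.

The main step shows that, on any set of $k$ strings, every conjunction is a signed sum of $k^{O(\log\log k)}$ conjunctions of width at most $\log_2k$. This gives unbiased estimators from short windows, and a large low-degree Fourier coefficient for every function with small support. It also bounds the Möbius function of every $k$-element lattice by $k^{O(\log\log k)}$. The exponent is optimal for formulas obtained by eliminating literals. Whether other formulas can achieve a polynomial bound remains open.

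## 1 Introduction

In population recovery, each individual is described by $n$ binary attributes, and the population consists of at most $k$ types. The goal is to find the types and their frequencies from incomplete observations (Dvir et al., 2012; Wigderson and Yehudayoff, 2012).

Often the limitation is the number of questions that can be asked about one individual. A patient undergoes a few tests, an annotator checks a few labels, or a customer compares a few pairs of products. The learner chooses the questions, but cannot link answers given by different individuals. This is the limited attribute model (Ben-David and Dichterman, 1998), which we define in Section 2.

Windows of $\lfloor\log_2k\rfloor+1$ attributes determine the population, and shorter windows do not. The number of examples needed depends on how stable this identification is: *how close can the short marginals of two different populations be?* Equivalently, how small can all low-degree Fourier coefficients of a function with small support be?

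Wigderson and Yehudayoff (2012) bounded the resulting loss of accuracy by $k^{O(\log k)}$. For strings corrupted by bit flips of constant rate, Lovett and Zhang (2015) and De et al. (2016) later obtained complexity $k^{O(\log\log k)}$ and $k^{O(1)}$, respectively. Both suppress distant types by comparing Hamming distances to the noisy string, a test that does not fit into a short window. For logarithmic windows, the best previous bound that we know of is still $k^{O(\log k)}$.

We improve this bound by constructing better unbiased estimators. The identity $\lambda=1-\bar\lambda$ removes a literal from a conjunction at the price of one extra term, and on a small support most extra terms vanish. Passing directly to logarithmic width can produce $k^{\Theta(\log k)}$ terms in the usual count. However, taking roughly the square root of the width costs only a polynomial factor, and $O(\log\log k)$ such rounds suffice.

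The contributions of this paper are:

1. **Short formulas.** On any $k$ strings, every conjunction is a signed sum of at most $k^{2\log_2\log_2k+6}$ conjunctions of width at most $\log_2k$ (Theorem 5). Corollaries 6–8 apply this to unbiased estimation, Fourier coefficients, inclusion–exclusion formulas and Möbius functions.
2. **A learning algorithm.** An unknown population can be recovered to $\ell_1$-error $\varepsilon$ from $k^{O(\log\log k)}\,\tilde O(n/\varepsilon^2)$ examples, reading $\lfloor\log_2k\rfloor+1$ attributes of each (Theorem 9). The running time has the same form, and the weights may be arbitrarily small.
3. **Lower bounds.** The order $\log\log k$ of the exponent is optimal for literal elimination (Theorem 13). For unrestricted formulas we obtain only a nearly quadratic lower bound (Proposition 14), so the existence of polynomial-size formulas is not decided here.

## 2 Notation and Setting

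Throughout, $k\ge3$ and $\log$ has base two. All implicit constants are absolute unless indicated. We set

$$
\ell=\lfloor\log k\rfloor+1,\qquad M(k)=k^{2\lceil\log\log k\rceil+4},\qquad
\kappa(k,r)=\log\Big(2+\frac{\log k}{\log(2r/\ell)}\Big)\quad(r\ge\ell).
$$

Thus $k<2^\ell\le2k$ and $\kappa(k,\ell)=\log(2+\log k)$.

A *literal* $\lambda$ is one of the functions $x_i$ or $1-x_i$ on $\{0,1\}^n$, and $\bar\lambda=1-\lambda$ is its negation. A *conjunction* is a product of literals on distinct coordinates, and its *width* is the number of factors. We abbreviate

$$
x^S=\prod_{i\in S}x_i,\qquad N_Z=\prod_{i\in Z}(1-x_i),\qquad \chi_S=\prod_{i\in S}(1-2x_i).
$$

For functions on the cube, $\langle f,g\rangle=\sum_xf(x)g(x)$. For a distribution $\pi$ and a conjunction $C$, we write $\pi(C)=\langle\pi,C\rangle$.

**Definition 1 (Limited Attribute Model).** An unknown distribution $\pi$ on $\{0,1\}^n$ has at most $k$ support points. For each independent example $x\sim\pi$, the learner chooses at most $r$ coordinates and observes only those. We call $r$ the *window size*.

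**Definition 2 (Conjunction Oracle).** A *$(w,\tau)$-oracle* takes a conjunction $C$ of width at most $w$ and returns a number within $\tau$ of $\pi(C)$.

We will use the standard estimate

$$
\sum_{0\le i\le m}\binom wi\le\Big(\frac Wm\Big)^m\Big(1+\frac mW\Big)^w\le\Big(\frac{eW}{m}\Big)^m, \tag{1}
$$

which holds for integers $0\le w\le W$ and real $0<m\le W$.

## 3 Unbiased Estimation on a Known Support

In this section, $\mathcal X\subseteq\{0,1\}^n$ is a known set of at most $k$ points. We first derive short formulas on $\mathcal X$ and then turn to their consequences.

### 3.1 Derivation of Short Formulas

**Definition 3 (Elimination Formula).** An *elimination formula* for a conjunction $C$ on $\mathcal X$ is a signed sum of conjunctions obtained from $C$ by repeating two operations:

- **Split:** replace a term $\pm D\lambda$ by $\pm D\mp D\bar\lambda$.
- **Delete:** remove a term that vanishes on $\mathcal X$.

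Its *size* is the number of terms, counted with multiplicity. Its *width* is the largest width of a term.

Both operations preserve the value of the sum on $\mathcal X$. The next lemma keeps a literal if it excludes many points and splits on it otherwise. The parameter $g$ trades width against size.

**Lemma 4 (One Round).** *Let $g\ge2$. Every conjunction $C$ of width $w$ has an elimination formula on $\mathcal X$ with*

$$
\text{size}\le\sum_{0\le i\le \ln k/\ln g}\binom wi,\qquad
\text{width}\le\frac{\ln k}{-\ln(1-1/g)}\le g\ln k .
$$

*For $g=2$, the width is at most $\log k$.*

*Proof.* Order the literals of $C$. We maintain terms $\pm AB$, where $A$ is the processed part and $B$ is a suffix of $C$. Initially $A=1$ and $B=C$. Let $\mathcal X_A$ be the set of points of $\mathcal X$ that satisfy $A$.

If $\mathcal X_A$ is empty, delete the term. Otherwise, if $B$ has no literals, the term is final. In the remaining case write $B=\lambda B'$ and proceed as follows.

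- If at least a $1/g$ fraction of $\mathcal X_A$ violates $\lambda$, move $\lambda$ into $A$.
- Otherwise, split the term into $\pm AB'\mp(A\bar\lambda)B'$. We say that $\lambda$ is *flipped* in the second term.

A moved literal multiplies $|\mathcal X_A|$ by at most $1-1/g$. A flipped literal multiplies it by less than $1/g\le1-1/g$. Hence a final term of width $v$ with $i$ flips satisfies

$$
k(1-1/g)^v\ge1\qquad\text{and}\qquad kg^{-i}\ge1 .
$$

The first inequality bounds the width. The choice between moving and splitting depends only on $A$ and $\lambda$, so a final term is determined by the positions of its flips. The second inequality therefore bounds the size. ∎

**Theorem 5 (Short Formulas).** *Every conjunction has an elimination formula on $\mathcal X$ of width at most $\log k$ and size at most $M(k)$. For every $r\ge\ell$, it also has one of width at most $r$ and size at most $k^{2\kappa(k,r)+10}$.*

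*Proof.* For each point of $\mathcal X$ that violates the conjunction, select one literal that it violates. When we split on an unselected literal, the term containing its negation vanishes on $\mathcal X$. We may therefore start from a single conjunction of width at most $k$.

Set $g_j=2^{2^j}$ and $J=\lceil\log\log k\rceil\ge1$. The initial width is at most $g_J\ln k$. For $j=J-1,\dots,0$, apply Lemma 4 with $g=g_j$ to every current term.

Before round $j$, all widths are at most $g_{j+1}\ln k=g_j^2\ln k$. After it, they are at most $g_j\ln k$. By (1) with $W=g_j^2\ln k$ and $m=\ln k/\ln g_j$, the round multiplies the size by at most

$$
\big(e\,g_j^2\ln g_j\big)^{\ln k/\ln g_j}=k^{2+b_j},\qquad b_j=\frac{1+\ln\ln g_j}{\ln g_j}>0 .
$$

These corrections are summable:

$$
\sum_{j\ge0}b_j=\sum_{j\ge0}2^{-j}\Big(j+\frac{1+\ln\ln2}{\ln2}\Big)=2+\frac{2(1+\ln\ln2)}{\ln2}<4 .
$$

The final size is thus at most $k^{2J+4}=M(k)$. The last round has $g_0=2$, so the final width is at most $\log k$.

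For the second claim, let $I$ be the largest index in $\{0,\dots,J\}$ such that $I=0$ or $g_I\ln k\le r$. Perform only the rounds with $j\ge I$. This gives width at most $r$ and size at most $k^{2(J-I)+4}$. If $I<J$, then $g_{I+1}>r/\ln k\ge r/\ell$, so $2^{I+2}\ge\log(2r/\ell)$. Together with $2^J\le2\log k$, this gives $J-I\le\kappa(k,r)+3$. ∎

### 3.2 Consequences

**Corollary 6 (Unbiased Estimates from Short Windows).** *For every $F:\mathcal X\to[-1,1]$ there is a randomized estimator $\hat F$ that reads at most $\log k$ coordinates, chosen independently of the input, and satisfies*

$$
\mathbb E\,\hat F(x)=F(x),\qquad|\hat F(x)|\le kM(k)\qquad\text{for all }x\in\mathcal X .
$$

*Proof.* The indicator $\delta_a$ of a point is a conjunction. Expand each indicator in $F=\sum_{a\in\mathcal X}F(a)\delta_a$ by Theorem 5. This gives $T\le kM(k)$ terms with coefficients in $[-1,1]$. Evaluate a uniformly random term and multiply it by $T$. ∎

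**Corollary 7 (Low-Degree Fourier Coefficients).** *If $f:\{0,1\}^n\to\mathbb R$ has at most $k$ nonzero values, then*

$$
\max_{|S|\le\log k}|\langle f,\chi_S\rangle|\ \ge\ \frac{\|f\|_\infty}{M(k)}\ \ge\ \frac{\|f\|_1}{kM(k)} .
$$

*Proof.* Assume $f\ne0$, choose $a$ maximizing $|f(a)|$, and expand $\delta_a$ on the support of $f$. Some term $C$ has $|\langle f,C\rangle|\ge|f(a)|/M(k)$. Every conjunction is an average of signed characters $\pm\chi_S$, where $S$ ranges over the subsets of its coordinates. ∎

Applied to the difference of two populations, which has at most $2k$ nonzero values, this gives the stability bound sought in the introduction. If all their marginals on at most $\ell$ coordinates are within $\tau$ in $\ell_1$, then the populations are within $2kM(2k)\tau$.

**Corollary 8 (Inclusion–Exclusion and Möbius Functions).**

1. *Suppose that sets $F_1,\dots,F_n$ have at most $k-1$ nonempty Venn regions inside their union. Then the indicator of the union is an integer combination of indicators of intersections of at most $\log k$ of the sets. The absolute values of the coefficients sum to at most $kM(k)$.*
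2. *The Möbius function of a lattice $L$ with $k$ elements satisfies $|\mu(\hat0,\hat1)|\le kM(k)$.*

*Proof.* A conjunction of width at most $\log k$ is a signed sum of at most $k$ monomials $x^S$. By Theorem 5, every conjunction therefore equals, on $\mathcal X$, a signed sum of at most $kM(k)$ monomials of degree at most $\log k$.

For the first claim, let $\mathcal X$ consist of the membership vectors of the regions and the zero vector. Expand $N_{[n]}$ in this way. Evaluation at zero shows that the constant coefficient is one, so $1-N_{[n]}$ has the required form.

For the second claim, identify $y\in L$ with the vector $(\mathbf 1\{a\le y\})_{a\in L}$ and put $f(y)=\mu(y,\hat1)$. The defining recursion of $\mu$ gives

$$
\langle f,x^S\rangle=\sum_{y\ge\bigvee S}\mu(y,\hat1)=\mathbf 1\Big\{\bigvee S=\hat1\Big\}. \tag{2}
$$

Expanding $\delta_{\hat0}$ into monomials yields $|f(\hat0)|\le kM(k)$. ∎

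## 4 Recovery of an Unknown Support

**Theorem 9 (Population Recovery).** *Let $r\ge\ell$ and $\varepsilon,\delta\in(0,1/2)$. There is a learner with window size $r$ that, with probability at least $1-\delta$, returns a distribution $\hat\pi$ on at most $k$ strings with $\|\hat\pi-\pi\|_1\le\varepsilon$. The number of examples and the number of arithmetic operations are at most*

$$
k^{O(\kappa(k,r))}\,\frac{n}{\varepsilon^2}\,\log^2\frac n\delta .
$$

*For $r=\lfloor\log k\rfloor+1$, the first factor is $k^{O(\log\log k)}$.*

This does not follow directly from Corollary 6. A type may be too rare to be discovered and still bias an estimator that was built without it. We therefore choose the splits using oracle answers alone, and discard a term only after certifying that its mass is small.

The next two lemmas do this. Each builds an oracle for wider conjunctions from an oracle for narrower ones.

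**Lemma 10 (Initial Extension).** *Let $B_0=2^{13\ell}$. A query to a $(768\ell,\,2B_0\tau)$-oracle can be answered using at most $B_0$ queries to an $(\ell,\tau)$-oracle.*

*Proof.* Mark the width-$\ell$ conjunctions whose answers certify positive mass, and propagate the marks to shorter conjunctions. The empty conjunction stays unmarked, which allows elimination through unmarked conjunctions. See Appendix A.1. ∎

**Lemma 11 (Repeated Extension).** *Let $g\ge2$ be an integer and $B=g^52^{5\ell}$. A query to a $(g^3\ell,\,2B\tau)$-oracle can be answered using an expected number of at most $5B$ queries to a $(3g^2\ell,\tau)$-oracle. The accuracy guarantee holds with probability one.*

*Proof.* Keeping a random subset of the literals excludes the types that violate many of them. A counting argument on the remaining types then permits a similar marking procedure. See Appendix A.2. ∎

*Proof of Theorem 9.* After $O(\kappa(k,r))$ extensions, we have an oracle of width $k$. It lets us grow a decision tree that separates all types of non-negligible mass. See Appendix A.3. ∎

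The result also tolerates missing entries inside the window, as when an annotator overlooks a relevant label.

**Corollary 12 (Missing Labels).** *Suppose that reading coordinate $i$ returns $y_i=\xi_ix_i$. The unobserved Bernoulli masks $\xi_i$ are independent of each other and of the data, with known means $p_i\ge p>0$. Then Theorem 9 holds for $r=\ell$ with an additional factor $p^{-2\ell}$.*

*Proof.* We use the masked product estimator of Schultheis and Babbar (2021). For disjoint $S$ and $Z$, independence gives

$$
\mathbb E\Big[\prod_{i\in S}\frac{y_i}{p_i}\prod_{i\in Z}\Big(1-\frac{y_i}{p_i}\Big)\,\Big|\,x\Big]=x^SN_Z(x).
$$

For width at most $\ell$, this estimator is bounded by $p^{-\ell}$ in absolute value. Use it to answer the oracle queries in Appendix A.3. ∎

## 5 Lower Bounds

**Window Size.** The uniform distributions on the even and on the odd strings of $\{0,1\}^\ell$ have disjoint supports of size $2^{\ell-1}\le k$. They agree on every set of $\ell-1$ coordinates. For $n\ge\ell$, the window in Theorem 9 therefore cannot be shortened, however many examples are available.

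**Elimination Formulas.** No choice of splits improves the order of the exponent in Theorem 5.

**Theorem 13 (Optimality for Elimination).** *Let $K\ge2$ and $K\le r\le2^K$ be integers, and put $k=2^{10K}$. There are a set $\mathcal X$ of at most $k$ strings and a conjunction for which every elimination formula on $\mathcal X$ of width at most $r$ has size at least*

$$
k^{\frac1{10}\ln(K/\log r)} .
$$

*Proof.* We choose $\mathcal X$ so that no conjunction with $j$ positive and about $2^{K/j}$ negative literals vanishes. A potential argument then forces $\prod_j2^{K/j}$ terms. See Appendix A.4. ∎

In particular, the worst-case size of elimination formulas of logarithmic width is $k^{\Theta(\log\log k)}$.

**Arbitrary Formulas.** For general linear combinations we use the subspace lattice, which also underlies the inclusion–exclusion lower bound of Goaoc et al. (2015).

**Proposition 14 (Nearly Quadratic Lower Bound).** *Fix $h\ge2$. For every prime power $q$ there is a nonzero function $f$ with support size $k=O_h(q^{h^2/4})$ such that every conjunction $C$ of width at most $r$ satisfies*

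$$
|\langle f,C\rangle|\le(r+1)^h\,q^{-h(h-1)/2}\,\|f\|_\infty .
$$

*Proof.* Identify each subspace $V\subseteq\mathbb F_q^h$ with its indicator vector, and set $f(V)=\mu(V,\mathbb F_q^h)$. There are $O_h(q^{h^2/4})$ subspaces, and $|f(\{0\})|=q^{h(h-1)/2}$ (Stanley, 2012).

Put $c(S,Z)=\langle f,x^SN_Z\rangle$. As in (2), $|c(S,\emptyset)|\le1$. For $v\in Z$, either $v\in\operatorname{span}S$ and $c(S,Z)=0$, or

$$
c(S,Z)=c(S,Z\setminus\{v\})-c(S\cup\{v\},Z\setminus\{v\}),
$$

where the span grows in the last term. Induction on $|Z|$ gives

$$
|c(S,Z)|\le\sum_{i\le h-\dim\operatorname{span}S}\binom{|Z|}i\le(r+1)^h .\qquad∎
$$

Consequently, for $r=k^{o(1)}$ and $q\to\infty$, there is a point indicator for which every representation on this support by width-$r$ conjunctions has total absolute coefficient at least $k^{2-2/h-o(1)}$.

## 6 Related Work

**Population Recovery with Small Support.** The problem was introduced by Dvir et al. (2012). Wigderson and Yehudayoff (2012) assign short partial identifiers to the types and solve a triangular system of logarithmic depth. They also prove a $k^{\Omega(\log\log k)}$ barrier for their framework, which is a different model from that of Theorem 13.

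For types within Hamming distance $d$ of a target, Lovett and Zhang (2015) construct an isolating polynomial of degree $\log k$ and Fourier $\ell_1$-norm $k^{O(\log d)}$. Without a distance restriction, this again gives $k^{O(\log k)}$. Their result for bit-flip noise, like that of De et al. (2016), handles distant types with a separate filter. Theorem 5 needs neither a distance restriction nor a filter.

**Unrestricted Support.** Recovery from independently erased or flipped strings is studied by Moitra and Saks (2013), Polyanskiy et al. (2017) and De et al. (2020). Chen et al. (2025) consider recovery from noisy Fourier coefficients. In these settings, the number of coordinates that can be observed together is not limited to $O(\log k)$.

**Limited Attribute Observation.** Cesa-Bianchi et al. (2011), Hazan and Koren (2012) and Bullins et al. (2016) study linear prediction under an attribute budget. Kou et al. (2027) study halfspaces under independent erasures.

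Mao and Wu (2022) show that groups of $\lfloor\log k\rfloor+1$ pairwise comparisons identify a mixture of $k$ permutations. Treating each comparison as an attribute, Theorem 9 gives a finite-sample algorithm for groups of this size.

**Halving Arguments.** For $g=2$, Lemma 4 is a form of the halving argument used by Littlestone (1988) and in partial identification. Keeping constraints that exclude a $1/g$ fraction of the points is the usual greedy covering argument. The improvement in Theorem 5 comes from composing rounds with doubly exponentially spaced thresholds. The marking rule in Lemma 10 follows the recursion that defines Littlestone's dimension. Theorem 13 uses the standard random construction of cover-free families.

**Inclusion–Exclusion and Lattices.** For $n$ sets with $m$ Venn regions, Goaoc et al. (2015) give formulas with $m^{O(\log^2n)}$ terms and coefficients $\pm1$. They also give examples that require total absolute coefficient $m^{2-o(1)}$. Corollary 8 gives total absolute coefficient $m^{O(\log\log m)}$, although individual coefficients need not be $\pm1$.

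The maximum Möbius function of a lattice of given size is the subject of a question of Stanley; see Stanley (2012) and Ziegler (1991). We are not aware of an earlier general bound below $k^{O(\log k)}$.

## 7 Summary and Discussion

We have shown that a population of $k$ types can be learned with complexity $k^{O(\log\log k)}$ from the shortest windows that identify it. The estimators come from repeated literal elimination, and they can be constructed without knowing the support. Table 1 lists the bounds.

| Representation | Upper bound | Lower bound |
|---|---|---|
| Linear combinations, earlier work | $k^{O(\log k)}$ | $k^{2-o(1)}$ for positive literals only |
| Linear combinations, this paper | $k^{2\log\log k+6}$ | $k^{2-o(1)}$ |
| Elimination formulas, this paper | $k^{2\log\log k+6}$ | $k^{\Omega(\log\log k)}$ |

*Table 1: Worst-case total absolute coefficient, or size for elimination formulas, needed to represent a point indicator on $k$ strings by conjunctions of logarithmic width.*

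The remaining question is whether arbitrary linear combinations can achieve $k^{O(1)}$. By the proof of Corollary 8, a positive answer would give a polynomial bound on the Möbius function of every lattice. By Theorem 13, it would require operations beyond splitting literals and deleting vanishing terms.

## Appendix A. Theorems and Proofs

### A.1 Initial Extension

*Proof of Lemma 10.* Let $C$ have width at most $768\ell$. Query every conjunction of width at most $\ell$ on the coordinates of $C$. By (1), there are at most $2^\ell(768e)^\ell\le B_0$ of them.

**Marking.** Mark a conjunction of width $\ell$ if its answer exceeds $\tau$. In decreasing order of width, mark a shorter conjunction $A$ if both $Ax_i$ and $A(1-x_i)$ are marked for some coordinate $i$ of $C$ that does not occur in $A$.

A marked conjunction of width $\ell$ has positive mass. By induction, a marked conjunction of width $j$ is satisfied by at least $2^{\ell-j}$ support points. Since $k<2^\ell$, the empty conjunction is unmarked.

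**Expansion.** Maintain terms $\pm AD$, where $A$ is unmarked and $D$ is a suffix of $C$. Start with $A=1$ and $D=C$, and use the first applicable rule.

- If $A$ has width $\ell$, estimate the mass of the term by zero. The error is at most $\pi(A)\le2\tau$.
- If $D$ has no literals, use the answer for $A$. The error is at most $\tau$.
- Otherwise write $D=\lambda D'$. At least one of $A\lambda$ and $A\bar\lambda$ is unmarked. If $A\lambda$ is unmarked, move $\lambda$ into $A$. If not, split into $\pm AD'\mp(A\bar\lambda)D'$.

The splits are identities on the whole cube. After a split, one branch has $\bar\lambda$ in its processed part, while the other never uses that coordinate again. Hence different terminal terms have different processed parts $A$. There are at most $B_0$ of them, and the signed sum of their estimates is within $2B_0\tau$ of $\pi(C)$. ∎

### A.2 Repeated Extension

*Proof of Lemma 11.* After complementing coordinates, we may assume that the query is $N_U$ with $1\le|U|\le g^3\ell$. Put $m=\lceil\ell/\log g\rceil\le\ell$. By (1), the number of subsets of $U$ of size at most $m$ is at most

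$$
(eg^3\log g)^m\le g^{5m}\le g^52^{5\ell}=B .
$$

**Random restriction.** Draw $g^2\ell$ independent uniform elements of $U$, and let $R$ be the resulting set. Let $\mathcal Y$ consist of the support points that satisfy $N_R$.

A support point with more than $g\ell$ ones in $U$ belongs to $\mathcal Y$ with probability at most $(1-g^{-2})^{g^2\ell}\le e^{-\ell}$. Thus, with probability at least $1-(2/e)^\ell\ge1/4$,

$$
\text{every point of }\mathcal Y\text{ has at most }g\ell\text{ ones in }U. \tag{3}
$$

**Marking.** For each $S\subseteq U\setminus R$ of size $m$, query $x^SN_R$, and mark $S$ if the answer exceeds $\tau$. In decreasing order of size, mark a smaller set $S$ if $S\cup\{i\}$ is marked for more than $g^2\ell$ indices $i\in U\setminus(R\cup S)$.

Let $\nu(S)$ be the number of points of $\mathcal Y$ that satisfy $x^S$. A marked set of size $m$ has $\nu(S)\ge1$. Under (3), double counting gives

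$$
\sum_{i\in U\setminus(R\cup S)}\nu(S\cup\{i\})\le g\ell\,\nu(S).
$$

By induction, every marked set then satisfies $\nu(S)\ge g^{m-|S|}$. Since $g^m\ge2^\ell>k$, the empty set is unmarked whenever (3) holds.

Repeat the restriction and marking steps until the empty set is unmarked. This takes at most four attempts, and hence at most $4B$ queries, in expectation. The rest of the proof uses only that the empty set is unmarked, and does not require (3).

**Expansion.** Maintain terms $\pm x^SN_RN_Z$, where $S$ is unmarked and $Z\subseteq U\setminus(R\cup S)$. Start with $S=\emptyset$ and $Z=U\setminus R$, and use the first applicable rule.

- If $|S|=m$, estimate the mass of the term by zero. The error is at most $\pi(x^SN_R)\le2\tau$.
- If $S\cup\{i\}$ is unmarked for some $i\in Z$, split using
$$
x^SN_RN_Z=x^SN_RN_{Z\setminus\{i\}}-x^{S\cup\{i\}}N_RN_{Z\setminus\{i\}} .
$$
- Otherwise $|Z|\le g^2\ell$, because $S$ is unmarked. The term has width at most $m+2g^2\ell\le3g^2\ell$, so we query it. The error is at most $\tau$.

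Each split shrinks $Z$, so the process terminates. After a split on $i$, one branch always has $i\in S$ and the other never does. The terminal terms therefore have distinct sets $S$, and there are at most $B$ of them. The expansion uses at most $B$ further queries and has total error at most $2B\tau$. ∎

### A.3 The Learning Algorithm

*Proof of Theorem 9.* Write $\kappa=\kappa(k,r)$. We first assume access to an $(r,\tau_0)$-oracle.

**Extending the width to $k$.** If $r\ge k$, no extension is needed. Otherwise define

$$
a_0=4,\qquad a_{j+1}=\lfloor3a_j/2\rfloor-1,\qquad g_j=2^{a_j}.
$$

These numbers satisfy

$$
3g_{j+1}^2\le g_j^3,\qquad a_{j+1}-3\ge\tfrac32(a_j-3). \tag{4}
$$

If $r<768\ell$, apply Lemma 10 and set $j_0=0$. Otherwise let $j_0$ be the largest index with $3g_{j_0}^2\ell\le r$. In both cases we have an oracle of width $3g_{j_0}^2\ell$. Moreover $g_{j_0}^3>r/\ell$, so $4a_{j_0}\ge\log(2r/\ell)$.

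Apply Lemma 11 with $g_{j_0},g_{j_0+1},\dots$, stopping after the first index with $g_j^3\ge k$. The first inequality in (4) shows that each oracle is wide enough for the next application. The second, together with $a_{j_0}-3\ge a_{j_0}/4$, shows that there are $O(\kappa)$ applications.

Every value $g_j$ that is used is at most $\max\{16,\sqrt k\}$. Each application thus multiplies the tolerance and the expected work per query by $k^{O(1)}$. The expected costs compose because their bounds hold for every query and all admissible earlier answers. We obtain a $(k,\tau)$-oracle with $\tau\le k^{O(\kappa)}\tau_0$ and expected work $k^{O(\kappa)}$ per query. Choose $\tau_0=\varepsilon k^{-O(\kappa)}$ so that $\tau\le\varepsilon/(6k)$.

**Finding the types.** Grow a decision tree, identifying each node with the conjunction along its path. At a node $C$, query $Cx_i$ and $C(1-x_i)$ for every unused coordinate $i$. If both answers exceed $\tau$ for some $i$, branch on that coordinate. Otherwise make $C$ a leaf.

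Every node contains a support point. The tree therefore has at most $k$ leaves and depth at most $k-1$. It requires at most $4kn$ queries, each of width at most $k$.

For a leaf $C$, define a string $a_C$ that satisfies $C$ as follows. On each unused coordinate, choose a value whose opposite received an answer of at most $\tau$. Any support point in $C$ other than $a_C$ then has mass at most $2\tau$. Hence $\pi'=\sum_C\pi(C)\delta_{a_C}$, with the sum over all leaves, satisfies

$$
\|\pi'-\pi\|_1\le4k\tau .
$$

Give $a_C$ the positive weight returned when $C$ was created, or weight one if $C$ is the root. The resulting vector is within $k\tau$ of $\pi'$ in $\ell_1$. Normalizing it changes it by at most another $k\tau$. The output therefore has error at most $6k\tau\le\varepsilon$.

**Answering queries from examples.** With any valid $(r,\tau_0)$-oracle, the procedure is correct whenever it terminates, and its expected work is at most $Q=nk^{O(\kappa)}$. Abort it after $2Q$ steps and restart, for at most $\lceil\log(2/\delta)\rceil$ attempts. By Markov's inequality, all attempts are aborted with probability at most $\delta/2$.

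There are at most $Q'=2Q\lceil\log(2/\delta)\rceil$ queries in total. Answer each by averaging the conjunction over $\lceil\tau_0^{-2}\ln(4Q'/\delta)\rceil$ fresh examples, reading only its coordinates. By Hoeffding's inequality, each answer is inaccurate with conditional probability at most $\delta/(2Q')$.

Couple this run with one in which inaccurate answers are replaced by exact values. The latter uses a valid oracle, and the two runs differ with probability at most $\delta/2$. The total failure probability is at most $\delta$. Multiplying $Q'$ by the cost of one answer gives the stated bound. ∎

### A.4 Lower Bound for Elimination Formulas

*Proof of Theorem 13.* Put $h=\lfloor K/\log r\rfloor\ge1$. For $1\le j\le h$, define

$$
u_j=2^{K/j},\qquad n_j=r+\sum_{i=j}^h\lceil u_i\rceil .
$$

Set $n_{h+1}=r$ and $n=n_0=n_1+1$. Since $u_j\ge r\ge K\ge\max\{h,2\}$, we have $n_j\le3u_j^2$ and $n_j+1\le u_j^4$. In particular, $n\le2^{4K}$.

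**The set $\mathcal X$.** A conjunction has *shape* $(j,z)$ if it has $j$ positive and $z$ negative literals. Call the shape *admissible* if $j\le h$ and $z\le n_j$.

For each $1\le j\le h$, draw $4\cdot2^{8K}$ strings in $\{0,1\}^n$ with independent bits of mean $1/(n_j+1)$. One such string satisfies a given conjunction of admissible shape $(j,z)$ with probability at least

$$
e^{-1}(n_j+1)^{-j}\ge e^{-1}2^{-4K}.
$$

There are at most $3^n$ conjunctions, and $3^n\exp(-4\cdot2^{4K}/e)<1$. For each $j$, we can therefore fix the strings so that every such conjunction is satisfied by one of them.

Let $\mathcal X$ contain all these strings and the zero string. Then $|\mathcal X|\le1+4h2^{8K}\le2^{10K}$, and no conjunction of admissible shape vanishes on $\mathcal X$.

**The potential.** For an admissible shape, let $P(j,z)$ count the integer sequences

$$
z>z_1>\dots>z_s>r,\qquad 0\le s\le h-j,\qquad z_i\le n_{j+i}.
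$$

The empty sequence is always counted. For other shapes, put $P(j,z)=0$. The potential of a formula is the sum of $P$ over the shapes of its terms. Neither operation decreases it:

- A deleted term has inadmissible shape, and hence potential zero.
- Splitting on a negative literal replaces $(j,z)$ by $(j,z-1)$ and $(j+1,z-1)$. A sequence that starts with $z_1=z-1$ is counted by the second shape after its first entry is removed. Every other sequence is counted by the first shape.
- Splitting on a positive literal produces a term of shape $(j-1,z)$. Since the $n_j$ are decreasing, $P(j-1,z)\ge P(j,z)$.

A term of width at most $r$ has potential at most one, because only the empty sequence is possible. Every elimination formula for $N_{[n]}$ of width at most $r$ therefore has size at least $P(0,n)$.

Each choice of integers $z_i\in(n_{i+1},n_i]$ for $1\le i\le h$ is counted by $P(0,n)$. Consequently,

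$$
P(0,n)\ge\prod_{i=1}^h\lceil u_i\rceil\ge2^{K\sum_{i=1}^h1/i}\ge2^{K\ln(h+1)}\ge k^{\frac1{10}\ln(K/\log r)} .\qquad∎
$$
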